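\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\bR}{\mathbf R}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Short Proofs and a Faster Rate for Factor-based Clustering of High-dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Pan, Yao and Zhou (2024) cluster a large panel of time series by separating strong common factors from weak cluster-specific ones. Their main result gives convergence rates for the two loading spaces and for the clusters. We prove it by a short and self-contained argument. Both loading rates come from one elementary matrix inequality, applied to the data and then to the residuals. No eigenvector perturbation theory is used, and the sample autocovariances are never expanded into factor and noise terms. The argument also improves the misclassification rate from $p^{-\delta/2}$ to $p^{-\delta}$, where $p$ is the number of series and the clusters have sizes of order $p^{1-\delta}$.
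\end{abstract}

\section{Introduction}

A natural way to group many time series is by the latent factors that drive them. Ando and Bai (2017) fit common and group-specific factors by iterated least squares. Zhang, Pan, Yao and Zhou (2024), henceforth ZPYZ, avoid the iteration. They adapt the two-step eigenanalysis of Lam and Yao (2012) and apply $K$-means to similarities computed from the weak factor loadings. In their model the number of weak factors diverges, the two kinds of factors may be correlated, and the two loading spaces need not be orthogonal. He {\sl et al.}\ (2025) extend the approach to matrix-valued series. Qiao {\sl et al.}\ (2025) study related estimators for finitely many strong and weak factors, the two kinds being uncorrelated.

Our aim is a simple proof of the main result of ZPYZ. This is the consistency of their clustering (their Theorem 7), together with the rates on which it rests (their Theorems 1, 2, 4 and 5). The loadings are estimated by eigenvectors of a sum of squared sample autocovariance matrices. Treating this sum as a perturbation of its population version is awkward. The population eigenvalues can have orders between those of the strong and the weak factors (Example 1 of ZPYZ), and the second eigenanalysis involves an estimated projection.

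We do not compare the two matrices. Every term of the sum has the data matrix as its left factor, and the lag-zero term alone bounds the eigenvalues from below. Hence the leading eigenvectors are small in any direction in which the data are small (Lemma \ref{key}). This statement is deterministic, so it applies equally to the residuals, whose singular values are bounded below by interlacing. The probabilistic input is Chebyshev's inequality and a standard bound on the norm of the noise matrix. The $K$-means step then follows from the Cauchy--Schwarz inequality, with a better rate than in ZPYZ.

Two auxiliary statements of ZPYZ, neither needed for the main result, do not hold as stated. We prove their Theorem 3 on eigenvalue ratios, but its last assertion needs a lower bound on the noise (Remark \ref{rmk:noise}). Their Theorem 6, on an upper bound for the number of clusters, has a counterexample (Section \ref{misc}).

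The individual tools are classical. Bai and Ng (2020, 2023) simplified the theory of principal components by working with the spectral norm of the noise, and we follow them in this. Lemma \ref{key} is a form of the familiar one-sided bound for singular subspaces; compare Wedin (1972). For the ratios we use Wedderburn's rank reduction (Chu {\sl et al.}\ 1995). Normalized rows are handled as in Lei and Rinaldo (2015). We write the $K$-means loss as a trace, as in Zha {\sl et al.}\ (2001), and compare projections in the manner of Vu and Lei (2013). All references to ZPYZ are to the arXiv version of September 2022. Its proofs are in a separate supplement, which we have not seen and do not use.

Sections \ref{model} and \ref{alg} recall the model and the algorithm. Sections \ref{fac} and \ref{clu} state the results for factors and for clusters, and Section \ref{misc} adds two comments. Complete proofs are given in the Supplementary Material below.

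For a matrix $H$, we write $\sigma_j(H)$ for the $j$-th largest singular value, $\|H\|$ and $\|H\|_F$ for the spectral and Frobenius norms, $\cM(H)$ for the column space, and $|H|$ for the entrywise absolute value. All projections are orthogonal. The positive constants $c,C$ do not depend on $n$ or $p$, and $a\asymp b$ means $cb\le a\le Cb$. The abbreviation w.h.p.\ means with probability tending to one.

\section{Models}\label{model}

We observe $y_1,\dots,y_n\in\mathbb R^p$, with coordinates in an unknown order, from the model
\[
y_t=Ax_t+Bz_t+\ve_t,\qquad
B=\begin{pmatrix}\operatorname{diag}(B_1,\dots,B_d)\\ 0\end{pmatrix}.
\]
Here $A$ is $p\times r_0$, $B_j$ is $p_j\times r_j$, and $r=r_1+\dots+r_d$. Unlike ZPYZ, we include the zero rows in $B$. The $d$ clusters form a partition $g_0$ of $\cS=\{1,\dots,p_1+\dots+p_d\}$. The other $p_{d+1}$ series belong to no cluster. Put
\[
m=p^{1-\delta},\qquad \bar r=r_0+r,\qquad \kappa^2=p^\delta r/n+p^{-\delta},\qquad
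f_t=\begin{pmatrix}p^{-1/2}x_t\\ m^{-1/2}z_t\end{pmatrix},
\]
where $\delta\in(0,1)$ is fixed. We write $\Sigma_{x,z}(k)=\operatorname{Cov}(x_{t+k},z_t)$ and $\Sigma_x(k)=\Sigma_{x,x}(k)$, and similarly for other series. The integer $k_0\ge0$ is fixed.

\begin{assu}\label{a1}
$1\le r_j\le C$ for $0\le j\le d$, $d=O(p^\delta)$, and $p_j\asymp m$ for $1\le j\le d$.
\end{assu}

\begin{assu}\label{a2}
$A^\top A=I$, $B^\top B=I$, and $\|A^\top B\|\le q_0$ for a constant $q_0<1$.
\end{assu}

\begin{assu}\label{a3}
The series $y_t,x_t,z_t$ are strictly stationary, the entries of $f_t$ have fourth central moments at most $C$, and $\operatorname{Cov}(f_t,\ve_s)=0$ for all $t,s$. For $0\le k\le k_0$, the singular values of $p^{-1}\Sigma_x(k)$ and $m^{-1}\Sigma_z(k)$ lie in $[c,C]$, and the matrices
\begin{equation}\label{cross}
\Sigma_x(k)^{-1/2}\Sigma_{x,z}(k)\Sigma_z(k)^{-1/2},\qquad
\Sigma_z(k)^{-1/2}\Sigma_{z,x}(k)\Sigma_x(k)^{-1/2}
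\end{equation}
have norm at most $q_0$. Finally $\sum_{t\ge1}\rho(t)\le C$, where $\rho(t)$ is the maximal correlation between square-integrable functions of $(y_s)_{s\le0}$ and of $(y_s)_{s\ge t}$.
\end{assu}

\begin{assu}\label{a4}
$\ve_t=Ge_t$ for a constant $p\times p$ matrix with $\|G\|\le C$, and either
\begin{description}
\item[\rm(i)] $e_t=\sum_{s\ge0}\phi_s\eta_{t-s}$, where $\sum_s|\phi_s|\le C$ and the entries $\eta_{t,i}$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment at most $C$; or
\item[\rm(ii)] the $p$ coordinates of $e_t$ are independent, centred, weakly stationary series, and $(E|\sum_{t=1}^n a_te_{t,i}|^\beta)^{1/\beta}\le C\beta^{1/2}$ for all $i$, all $\beta\ge1$ and all unit vectors $a$.
\end{description}
\end{assu}

\begin{rmk}
These conditions follow from Assumptions 1--4 of ZPYZ, whose moment and mixing bounds are understood, as usual, to be uniform in $p$. They assume $\psi$-mixing with $\sum_t t\psi(t)^{1/2}<\infty$, which is stronger than our condition because $\rho(t)\le\min\{1,\psi(t)\}$ (Bradley 2005). Any choice of square roots is allowed in (\ref{cross}).
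\end{rmk}

\section{A clustering algorithm}\label{alg}

Let $Y=n^{-1/2}(y_1-\bar y,\dots,y_n-\bar y)$, where $\bar y$ is the sample mean. Let $L_k$ be the $n\times n$ matrix with ones in the positions $(t+k,t)$ and zeros elsewhere, so that $L_0=I$ and $\|L_k\|\le1$. The sample autocovariance at lag $k$ is $\wh\Sigma_y(k)=YL_kY^\top$. For any $p\times n$ matrix $X$, define
\[
M(X)=\sum_{k=0}^{k_0}(XL_kX^\top)(XL_kX^\top)^\top .
\]
In this notation the algorithm of ZPYZ reads as follows.

\begin{description}
\item[Step 1] (Numbers of factors.) Put $\mu_j=\sum_{k=0}^{k_0}(1-k/n)\sigma_j(\wh\Sigma_y(k))^2$. Set $\wh R_0=1$ and $\wh R_j=\mu_j/\mu_{j+1}$ for $1\le j\le J_0$. The positions of the two largest local maxima among $\wh R_1,\dots,\wh R_{J_0-1}$ are $\wh r_0<\wh r_0+\wh r$.

\item[Step 2] (Common loadings.) The columns of $\wh A$ are $r_0$ leading orthonormal eigenvectors of $M(Y)$.

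\item[Step 3] (Cluster-specific loadings.) The columns of $\wh B$ are $r$ leading orthonormal eigenvectors of $M(\wt Y)$, where $\wt Y=(I-\wh A\wh A^\top)Y$.

\item[Step 4] (Screening.) With $\wh b_i$ the $i$-th row of $\wh B$, keep the series in $\wh\cS=\{i:\|\wh b_i\|>\omega_p\}$. The threshold satisfies
\begin{equation}\label{omega}
p^{-1/2}=o(\omega_p),\qquad \omega_p=o(m^{-1/2}),\qquad \kappa^2/\omega_p^2=o(m).
\end{equation}

\item[Step 5] ($K$-means.) Let the $p\times p$ matrix $\wh\bR$ have entries $|\wh b_i^\top\wh b_j|/(\|\wh b_i\|\|\wh b_j\|)$ for $i,j\in\wh\cS$, and zeros elsewhere. Choose a partition $\wh g$ of $\wh\cS$ that minimizes $\cL(\,\cdot\,,\wh\bR)$. Here, for a matrix $H$ with rows $H_i$,
\[
\cL(g,H)=\sum_{\mathcal C\in g}\ \min_{a}\sum_{i\in\mathcal C}\|H_i-a\|^2 .
\]
\end{description}

Partitions always have $d$ non-empty classes, and $d$ is known, as in Theorem 7 of ZPYZ. Steps 2--5 are analysed with $r_0$ and $r$ correctly specified. Theorem \ref{t3} shows when the estimates from Step 1 may be used instead.

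\section{Asymptotic properties on estimation for factors}\label{fac}

Let $P_1=AA^\top$, let $P_2$ be the projection onto $\cM\{(I-P_1)B\}$, and let $P_3=I-P_1-P_2$. By Assumption \ref{a2}, $P_2$ has rank $r$. It is the matrix $\mathbf P_{A_\bot B}$ of ZPYZ.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, as $n,p\to\infty$,
\[
\|\wh A\wh A^\top-P_1\|=O_p(n^{-1/2}+p^{-\delta/2}).
\]
\end{theorem}

\begin{theorem}\label{t2}
Suppose in addition that $n=O(p)$ and $p^\delta r=o(n)$. Then
\[
\|\wh B\wh B^\top-P_2\|=O_p(p^{\delta/2}n^{-1/2}+p^{-\delta/2}),\qquad
\|\wh B\wh B^\top-P_2\|_F=O_p(\kappa).
\]
\end{theorem}

The next theorem concerns Step 1 and is not used in the other proofs.

\begin{theorem}\label{t3}
Suppose that the conditions of Theorem \ref{t2} hold.
\begin{description}
\item[\rm(i)] W.h.p.\ $\wh R_j<C$ for all $j<\bar r$ with $j\ne r_0$. Moreover $\wh R_{r_0}^{-1}=O_p(p^{-2\delta})$ and $\wh R_{\bar r}^{-1}=O_p(p^{2\delta}n^{-2})$.
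\item[\rm(ii)] If $E\|\ve_t\|^2\ge cp$ and $\bar r<J_0=o(n)$, then $\max_{\bar r<j\le J_0}\wh R_j=O_p(1)$. If also $r\ge2$, then $(\wh r_0,\wh r)=(r_0,r)$ w.h.p.
\end{description}
\end{theorem}

\begin{rmk}\label{rmk:noise}
ZPYZ state the bound in (ii) for fixed $J_0-\bar r$, with no lower bound on the noise. Some such condition is necessary. If $G$ has rank one, then $Y$ has rank at most $\bar r+1$, and the denominator of $\wh R_{\bar r+1}$ is zero.
\end{rmk}

\section{Asymptotic properties on clustering}\label{clu}

\begin{assu}\label{a5}
The entries of $AA^\top$ are $O(p^{-1})$, and the rows $b_i$ of $B$ satisfy $\|b_i\|^2\asymp m^{-1}$ for $i\in\cS$.
\end{assu}

\begin{theorem}\label{t4}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a5}, the entries of $BB^\top-P_2$ are uniformly $O(p^{-1})$. In particular, each $p_i\times p_j$ block has Frobenius norm $O(p^{-1}p_i^{1/2}p_j^{1/2})$.
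\end{theorem}

\begin{theorem}\label{t5}
Under Assumption \ref{a5} and the conditions of Theorem \ref{t2},
\[
|\cS\setminus\wh\cS|=O_p(m\kappa^2),\qquad |\wh\cS\setminus\cS|=O_p(\kappa^2/\omega_p^2).
\]
\end{theorem}

Define $\bR$ from $B$ and $\cS$ in the same way as $\wh\bR$ is defined from $\wh B$ and $\wh\cS$. For a partition $g$ of $\cS$, let $\tau(g)$ be the number of misplaced indices under the best matching of its classes with those of $g_0$.

\begin{assu}\label{a6}
$\cL(g,\bR)\ge\cL(g_0,\bR)+cm\tau(g)$ for every partition $g$ of $\cS$.
\end{assu}

This is Assumption 6 of ZPYZ written in terms of the loss. Their requirement that the $d$ centres be distinct does not change the infimum defining $\cL$.

Let $\wh\tau$ be the total number of series misclassified in Steps 4 and 5. It counts those wrongly discarded, those wrongly kept, and those put in a wrong cluster under the best matching.

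\begin{theorem}\label{t6}
Under Assumption \ref{a6} and the conditions of Theorem \ref{t5},
\[
\wh\tau/p=O_p(p^{-\delta}).
\]
\end{theorem}

\begin{rmk}
Theorems \ref{t1}, \ref{t2}, \ref{t4} and \ref{t5} contain the theorems of ZPYZ with the same numbers. Theorem \ref{t6} implies their Theorem 7, which gives the rate $p^{-\delta/2}$ for the errors of Step 5.
\end{rmk}

\section{Miscellaneous comments}\label{misc}

\noindent{\bf The orthogonal case.} Suppose that $A^\top B=0$ and that $\{x_t\}$ and $\{z_t\}$ are independent. ZPYZ remark that, for $n=O(p)$, the term $p^{-\delta/2}$ then drops out of the loading rates, and that $\wh\tau/p=O_p\{(r/n)^{1/2}\}$. Section S.4 derives these refinements from our proofs.

\medskip
\noindent{\bf The number of clusters.} Let $\wh d$ count the eigenvalues of $|\wh B\wh B^\top|$ above $1-1/\log n$. Theorem 6 of ZPYZ asserts that $\wh d\ge d$ w.h.p.\ under the conditions of Theorem \ref{t5} and $p^\delta r\log^2n=o(n)$. The following example shows that this can fail.

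Take $d$ even, $n=p=d^3$, $\delta=1/3$, $r_0=r_j=1$, $p_j=m=d^2$ and $B_j=m^{-1/2}(1,\dots,1)^\top$. Let $u$ and $w$ be the non-negative unit vectors that are constant on, and supported by, the first and the second half of the coordinates respectively. Obtain $v$ from $w$ by alternating the signs, so that $B^\top v=0$, and put $A=(3u+4v)/5$. Any admissible factors and noise will do, for instance independent standard Gaussian white noise $(f_t,\ve_t)$ with $k_0=0$. All the required conditions hold.

By (\ref{proj}) below, $P_2=BB^\top+vv^\top-AA^\top$. Set
\[
K=|vv^\top-AA^\top|=\{9(uu^\top+ww^\top)+12(uw^\top+wu^\top)\}/25 .
\]
The matrix $|P_2|-BB^\top-K$ is block diagonal with entries $O(1/p)$, so its norm is $O(1/d)$. Also $\||\wh B\wh B^\top|-|P_2|\|_F=o_p(1)$ by Theorem \ref{t2}. Since $u,w\in\cM(B)$, the non-zero eigenvalues of $BB^\top+K$ are $46/25$, $1$ (repeated $d-2$ times) and $22/25$. The $d$-th eigenvalue of $|\wh B\wh B^\top|$ therefore tends to $22/25$ in probability, and $P(\wh d\ge d)\to0$.

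\section*{Supplementary Material}

\subsection*{S.1\quad Two lemmas}

We use Weyl's inequalities freely, in particular the interlacing bound
\begin{equation}\label{weyl}
\sigma_{j+l}(H+H')\le\sigma_j(H)\quad\text{if }\operatorname{rank}H'\le l .
\end{equation}
We also recall that, if $V$ has orthonormal columns and $P$ is a projection of the same rank, then
\begin{equation}\label{sin}
\|VV^\top-P\|=\|(I-P)V\|,\qquad \|VV^\top-P\|_F^2=2\|(I-P)V\|_F^2 .
\end{equation}

\begin{lemma}\label{key}
Let $\sigma_l(X)>0$, and let $V$ consist of $l$ leading orthonormal eigenvectors of $M(X)$. For every matrix $Q$ with $p$ columns,
\[
\|QV\|\le\frac{\sum_{k=0}^{k_0}\|QXL_kX^\top\|}{\sigma_l(X)^2}
\le(k_0+1)\frac{\|QX\|\,\|X\|}{\sigma_l(X)^2}.
\]
\end{lemma}

\begin{proof}
In the semidefinite order $M(X)\succeq(XX^\top)^2$, so the $l$ leading eigenvalues of $M(X)$ are at least $\sigma_l(X)^4$. Hence $\sigma_l(X)^4VV^\top\preceq M(X)$. Multiply by $Q$ on the left and $Q^\top$ on the right, and take norms and square roots.
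\end{proof}

From now on all series are centred, which does not change $Y$. Write $y_t=\Lambda f_t+\ve_t$ with $\Lambda=(p^{1/2}A,\,m^{1/2}B)$. The eigenvalues of $(A,B)^\top(A,B)$ lie in $[1-q_0,1+q_0]$, so
\begin{equation}\label{lam}
\sigma_j(\Lambda)\asymp p^{1/2}\quad(j\le r_0),\qquad
\sigma_j(\Lambda)\asymp m^{1/2}\quad(r_0<j\le\bar r).
\end{equation}
We absorb into the factors the part of the noise that lies in $\cM(\Lambda)$. With $\Lambda^+=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$ we have $\Lambda\Lambda^+=I-P_3$, and so
\[
Y=\Lambda W+N,\qquad\text{where } W=\Lambda^+Y,\quad N=P_3Y .
\]

\begin{lemma}\label{prob}
Let Assumptions \ref{a1}--\ref{a4} hold and $0\le k\le k_0$.
\begin{description}
\item[\rm(i)] $\Sigma_\ve(k)$, $\Sigma_f(k)$ and $\Sigma_f(k)^{-1}$ have norm at most $C$.
\item[\rm(ii)] $\|\wh\Sigma_y(k)-\Sigma_y(k)\|=O_p(pn^{-1/2})$.
\item[\rm(iii)] If $p^\delta r=o(n)$, then $\|WL_kW^\top-\Sigma_f(k)\|=o_p(1)$.
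\item[\rm(iv)] If $n=O(p)$, then $\|N\|=O_p\{(p/n)^{1/2}\}$.
\end{description}
\end{lemma}

\begin{proof}
(i) The entries of $e_t$ are independent and centred, with bounded fourth moments. Hence $E(a^\top\ve_t)^4\le C\|a\|^4$ for all $a$. The Cauchy--Schwarz inequality now bounds $\Sigma_\ve(k)$, and together with Assumption \ref{a3} it bounds $\Sigma_f(k)$.

Let $F_{ij}$ be the four blocks of $\Sigma_f(k)$. The inverses of $F_{11}$ and $F_{22}$ are bounded. The bounded $r_0\times r_0$ matrix $T=F_{11}^{-1}F_{12}F_{22}^{-1}F_{21}$ is similar to the product of the matrices in (\ref{cross}), so $|\det(I-T)|\ge(1-q_0^2)^{r_0}$. By Cramer's rule the Schur complement $F_{11}(I-T)$ has a bounded inverse, and therefore so does $\Sigma_f(k)$.

(ii) Let $\xi_t$ be a vector-valued function of $(y_t,y_{t+k})$. At lag $l>k$, each entry has autocorrelation at most $\rho(l-k)$. Thus
\begin{equation}\label{var}
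E\Big\|\frac1n\sum_{t=1}^{n'}(\xi_t-E\xi_t)\Big\|^2\le\frac Cn\,E\|\xi_1\|^2\qquad(n'\le n).
\end{equation}
For $v_t=Hy_t$ with $H$ non-random, apply this to the entries of $v_{t+k}v_t^\top$ and of $v_t$. Subtracting the sample mean and omitting $k$ terms contribute only $O_p(E\|v_1\|^2/n)$, so
\begin{equation}\label{cheb}
\|\wh\Sigma_v(k)-\Sigma_v(k)\|_F=O_p\{(E\|v_1\|^4/n)^{1/2}\}.
\end{equation}
Take $v_t=y_t$, for which $E\|y_t\|^4\le C(p^2+m^2r^2)\le Cp^2$.

(iii) Take $v_t=\Lambda^+y_t=f_t+\Lambda^+\ve_t$ in (\ref{cheb}), so that $\wh\Sigma_v(k)=WL_kW^\top$. Since $\|\Lambda^+\|^2\le C/m$, we have $\|\Sigma_v(k)-\Sigma_f(k)\|\le C/m$ and $E\|v_t\|^4\le Cr^2\le Cp^\delta r=o(n)$.

(iv) Since $P_3y_t=P_3Ge_t$ and centring is a projection, it suffices to show that $\Xi=(e_1,\dots,e_n)$ has norm $O_p(p^{1/2})$. This is standard.

A $p\times n$ matrix of independent centred entries with fourth moments at most $C$ has expected norm $O(p^{1/2}+n^{1/2})$ (Lata{\l}a 2005). Under Assumption \ref{a4}(i), apply this to each term of $\Xi=\sum_s\phi_s(\eta_{1-s},\dots,\eta_{n-s})$.

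Under Assumption \ref{a4}(ii), Hoeffding's inequality for independent sub-Gaussian variables gives $P(|a^\top\Xi b|>x)\le3e^{-cx^2}$ for unit vectors $a,b$. The norm of $\Xi$ is at most twice the maximum of $|a^\top\Xi b|$ over $1/4$-nets of the two unit spheres, which need at most $9^p$ and $9^n$ points (see Vershynin 2012, Section 5.2). A union bound with $x=C(p+n)^{1/2}$ completes the proof.
\end{proof}

\subsection*{S.2\quad Proofs of Theorems \ref{t1}--\ref{t3}}

Put $\alpha=\|\wh A\wh A^\top-P_1\|=\|(I-P_1)\wh A\|$, and note that $\|(I-P_1)\Lambda\|\le m^{1/2}$.

\begin{proof}[Proof of Theorem \ref{t1}]
We have $\Sigma_y(k)=\Lambda\Sigma_f(k)\Lambda^\top+\Sigma_\ve(k)$. By (\ref{lam}) and Lemma \ref{prob}(i)--(ii), $\sigma_{r_0}(Y)^2=\sigma_{r_0}(\wh\Sigma_y(0))\ge cp$ w.h.p., and
\begin{equation}\label{off}
\|(I-P_1)\wh\Sigma_y(k)\|=O_p\{(mp)^{1/2}+pn^{-1/2}\}.
\end{equation}
Apply Lemma \ref{key} with $X=Y$ and $Q=I-P_1$.
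\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{prob}, $\nu:=\|N\|=o_p(m^{1/2})$, and w.h.p.\ all $\bar r$ singular values of $W$ lie in $[c,C]$. Also $\sigma_j(Y)\ge\sigma_j(\Lambda W)$, because $\Lambda W=(I-P_3)Y$. Hence w.h.p.
\begin{equation}\label{good}
\|Y\|\asymp\sigma_{r_0}(Y)\asymp p^{1/2},\qquad
\sigma_{\bar r}(Y)\ge cm^{1/2},\qquad \|(I-P_1)Y\|\le Cm^{1/2}.
\end{equation}
On this event the argument is deterministic. Lemma \ref{key} for $Y$, with $Q=I-P_1$ and with $Q=P_3$, gives
\[
\alpha\le C(m/p)^{1/2},\qquad \|P_3\wh A\|\le C\nu p^{-1/2}.
\]
The residual matrix $\wt Y=Y-\wh A\wh A^\top Y$ therefore satisfies
\begin{align*}
\|\wt Y\|&\le\|(I-P_1)Y\|+\alpha\|Y\|\le Cm^{1/2},\\
\|P_3\wt Y\|&\le\nu+\|P_3\wh A\|\,\|Y\|\le C\nu,\\
\sigma_r(\wt Y)&\ge\sigma_{\bar r}(Y)\ge cm^{1/2},
\end{align*}
where the last line uses (\ref{weyl}). Lemma \ref{key} for $\wt Y$, with $Q=P_3$ and with $Q=\wh A^\top$, now gives $\|P_3\wh B\|\le C\nu m^{-1/2}$ and $\wh A^\top\wh B=0$. Thus $P_1\wh B=(P_1-\wh A\wh A^\top)\wh B$ has norm at most $\alpha$, and its rank is at most $r_0$. As $I-P_2=P_1+P_3$, (\ref{sin}) yields
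\begin{equation}\label{B}
\|\wh B\wh B^\top-P_2\|\le\alpha+C\nu m^{-1/2},\qquad
\|\wh B\wh B^\top-P_2\|_F^2\le2r_0\alpha^2+Cr\nu^2/m .
\end{equation}
Finally, $\alpha^2\le Cp^{-\delta}$ and $\nu^2/m=O_p(p^\delta/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Let $l=r_0$ or $l=\bar r$. Write $Y=\Gamma Z+N_l$, where $\Gamma$ holds the first $l$ columns of $\Lambda$ and $Z$ the first $l$ rows of $W$. Then $N_{\bar r}=N$, and $\|N_{r_0}\|\le Cm^{1/2}$ w.h.p. Define
\[
L'=L_k-L_kZ^\top(ZL_kZ^\top)^{-1}ZL_k .
\]
The matrix $ZL_kZ^\top$ is within $o_p(1)$ of $p^{-1}\Sigma_x(k)$ or of $\Sigma_f(k)$, so $\|L'\|\le C$ w.h.p. Moreover $ZL'=0$, $L'Z^\top=0$ and $\operatorname{rank}(L_k-L')\le l$. By (\ref{weyl}),
\[
\sigma_{l+1}(YL_kY^\top)\le\|YL'Y^\top\|=\|N_lL'N_l^\top\|\le C\|N_l\|^2 .
\]
Combine this with $\sigma_j(Y)^4\le\mu_j\le C\|Y\|^4$ and (\ref{good}). W.h.p.\ $\mu_j\asymp p^2$ for $j\le r_0$ and $\mu_j\asymp m^2$ for $r_0<j\le\bar r$, while $\mu_{\bar r+1}=O_p(p^2/n^2)$. This proves (i).

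(ii) Apply (\ref{var}) to $\|P_3y_t\|^2$ and $P_3y_t$. It gives
\[
\|N\|_F^2=E\|P_3\ve_t\|^2+o_p(p)\ge cp-C\bar r+o_p(p).
\]
On the other hand, $\|N\|_F^2\le J_0\nu^2+n\sigma_{J_0+1}(N)^2$ and $J_0\nu^2=o_p(p)$. Hence $\mu_{J_0+1}\ge\sigma_{J_0+1}(N)^4\ge cp^2/n^2$ w.h.p. The ratios in (ii) are at most $\mu_{\bar r+1}/\mu_{J_0+1}=O_p(1)$. Thus only $\wh R_{r_0}$ and $\wh R_{\bar r}$ diverge. If $r\ge2$ they are not adjacent, so w.h.p.\ they are the two largest local maxima.
\end{proof}

\subsection*{S.3\quad Proofs of Theorems \ref{t4}--\ref{t6}}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $A_*=(I-BB^\top)A$, so that $A_*^\top A_*\succeq(1-q_0^2)I$. Writing the projection onto $\cM(A,B)$ in two ways gives
\begin{equation}\label{proj}
AA^\top+P_2=BB^\top+A_*(A_*^\top A_*)^{-1}A_*^\top .
\end{equation}
The rows of $A$ have norm $O(p^{-1/2})$. So do those of $A_*$, because each row of $BB^\top$ has $O(m)$ non-zero entries, each $O(1/m)$. The claim follows from (\ref{proj}).
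\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $\Delta_i$ be the norm of the $i$-th row of $\wh B\wh B^\top-P_2$. The $i$-th rows of $\wh B\wh B^\top$ and $BB^\top$ have norms $\|\wh b_i\|$ and $\|b_i\|$. By Theorem \ref{t4} these norms differ by at most $\Delta_i+Cp^{-1/2}$. For large $p$, (\ref{omega}) therefore gives $\Delta_i\ge cm^{-1/2}$ on $\cS\setminus\wh\cS$ and $\Delta_i\ge\omega_p/2$ on $\wh\cS\setminus\cS$. Summing the squares,
\begin{equation}\label{count}
m^{-1}|\cS\setminus\wh\cS|+\omega_p^2|\wh\cS\setminus\cS|
\le C\|\wh B\wh B^\top-P_2\|_F^2 ,
\end{equation}
and the right side is $O_p(\kappa^2)$ by Theorem \ref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Put
\[
h=|\cS\setminus\wh\cS|+|\wh\cS\setminus\cS|,\qquad
\theta=h+m\|\wh B\wh B^\top-BB^\top\|_F^2 .
\]
By (\ref{omega}) and Theorems \ref{t2}, \ref{t4} and \ref{t5}, $h=o_p(m)$ and $\theta=O_p(m)$. In particular $|\wh\cS|\ge d$ w.h.p. We show that $\wh\tau\le O_p(1)\,\theta$.

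\smallskip
{\it The similarity matrices.} Obtain $U$ from $BB^\top$ by scaling the rows in $\cS$ to unit length and setting the other rows to zero. Obtain $\wh U$ from $\wh B\wh B^\top$ and $\wh\cS$ in the same way. Then $\bR=|UU^\top|$, $\wh\bR=|\wh U\wh U^\top|$ and $\|U\|^2\le Cm$. On $\cS\cap\wh\cS$ use the inequality
\[
\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\| .
\]
The remaining rows contribute $h$, so $\|\wh U-U\|_F^2\le C\theta$. Hence $\|\wh U\|^2=O_p(m)$ and
\[
\|\wh\bR-\bR\|_F\le(\|\wh U\|+\|U\|)\|\wh U-U\|_F\le O_p(1)\,(m\theta)^{1/2}.
\]
As $\bR$ is block diagonal with entries in $[0,1]$, we have $\|\bR\|\le Cm$. Consequently $\|\wh\bR\|=O_p(m)$ and
\begin{equation}\label{R2}
\|\wh\bR^2-\bR^2\|_F\le O_p(1)\,m(m\theta)^{1/2}.
\end{equation}

\smallskip
{\it A common index set.} A partition of either of $\cS,\wh\cS$ can be turned into a partition of the other. Delete the surplus indices, insert the missing ones anywhere, and refill each emptied class with one index from a class having at least two. This affects at most $2h$ indices. Only the insertions can increase $\cL(\,\cdot\,,\wh\bR)$. Each adds at most $4\|\wh U\|^2$, since the rows of $\wh\bR$ have norm at most $\|\wh U\|$.

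Convert $\wh g$ into a partition $g$ of $\cS$, and convert $g_0$ into a competitor of $\wh g$. With $\tau=\tau(g)$, the construction and the optimality of $\wh g$ give
\begin{equation}\label{opt}
\wh\tau\le\tau+2h,\qquad \cL(g,\wh\bR)-\cL(g_0,\wh\bR)\le8h\|\wh U\|^2 .
\end{equation}

\smallskip
{\it Comparison of the losses.} Let $\chi_j,\chi_j'\in\mathbb R^p$ be the indicator vectors of the best-matched classes of $g_0$ and $g$. Let $\Pi_0$ and $\Pi$ be the projections onto their respective spans. By (\ref{sin}),
\[
\|\Pi_0-\Pi\|_F^2=2\sum_{j=1}^d\frac{\|(I-\Pi)\chi_j\|^2}{p_j}
\le2\sum_{j=1}^d\frac{\|\chi_j-\chi_j'\|^2}{p_j}\le\frac{C\tau}{m}.
\]
These projections replace rows by their class means, so $\cL(g,H)-\cL(g_0,H)=\tr\{(\Pi_0-\Pi)H^2\}$ for symmetric $H$. Assumption \ref{a6}, (\ref{opt}), the Cauchy--Schwarz inequality and (\ref{R2}) now give
\[
cm\tau\le\tr\{(\Pi_0-\Pi)(\bR^2-\wh\bR^2)\}+8h\|\wh U\|^2
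\le O_p(1)\,m\{(\tau\theta)^{1/2}+\theta\}.
\]
Thus $\tau\le O_p(1)\,\theta$, and so $\wh\tau\le O_p(1)\,\theta=O_p(p^{1-\delta})$.
\end{proof}

\subsection*{S.4\quad The orthogonal case}

In the orthogonal case of Section \ref{misc}, $\wh\Sigma_y(k)$ is within $O_p(pn^{-1/2})$ of $A\Sigma_x(k)A^\top+B\Sigma_z(k)B^\top$. This matrix has norm $O(p)$ and commutes with $P_1$. With $Q=I-P_1$, it follows that $\|QM(Y)P_1\|=O_p(p^2n^{-1/2})$. Also $\|QM(Y)Q\|=o_p(p^2)$ by (\ref{off}). The eigenvalues belonging to $\wh A$ are at least $cp^2$ w.h.p., so
\[
cp^2\alpha\le\|QM(Y)\wh A\|\le O_p(p^2n^{-1/2})+o_p(p^2)\,\alpha .
\]
Hence $\alpha=O_p(n^{-1/2})$, and (\ref{B}) gives Theorem \ref{t2} without the term $p^{-\delta/2}$. Since now $P_2=BB^\top$, (\ref{omega}) and (\ref{count}) give
\[
\theta\le Cp\|\wh B\wh B^\top-P_2\|_F^2=O_p(p^{1+\delta}r/n).
\]
The geometric mean of this bound and $\theta=O_p(p^{1-\delta})$ yields $\wh\tau/p=O_p\{(r/n)^{1/2}\}$.

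\section*{References}
\begin{description}
\item Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: a panel data approach with high-dimensional predictors and factor structures. {\sl Journal of the American Statistical Association}, {\bf 112}, 1182--1198.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. {\tt arXiv:2008.00254}.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. {\sl Journal of Econometrics}, {\bf 235}, 1893--1916.
\item Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\sl Probability Surveys}, {\bf 2}, 107--144.
\item Chu, M.T., Funderlic, R.E. and Golub, G.H. (1995). A rank-one reduction formula and its applications to matrix factorizations. {\sl SIAM Review}, {\bf 37}, 512--530.
\item He, Y., Ma, X., Wang, X. and Wang, Y. (2025). Factor modelling for biclustering large-dimensional matrix-valued time series. {\tt arXiv:2502.06397}.
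\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. {\sl The Annals of Statistics}, {\bf 40}, 694--726.
\item Lata{\l}a, R. (2005). Some estimates of norms of random matrices. {\sl Proceedings of the American Mathematical Society}, {\bf 133}, 1273--1282.
\item Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. {\sl The Annals of Statistics}, {\bf 43}, 215--237.
\item Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. {\tt arXiv:2505.01357}.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\sl Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.
\item Vu, V.Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. {\sl The Annals of Statistics}, {\bf 41}, 2905--2947.
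\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. {\sl BIT}, {\bf 12}, 99--111.
\item Zha, H., He, X., Ding, C., Gu, M. and Simon, H. (2001). Spectral relaxation for $K$-means clustering. {\sl Advances in Neural Information Processing Systems}, {\bf 14}.
\item Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2024). Factor modeling for clustering high-dimensional time series. {\sl Journal of the American Statistical Association}, {\bf 119}, 1252--1263. {\tt arXiv:2101.01908}.
\end{description}

\end{document}
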